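\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.95in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathsf{d}}
\title{Stochastic Recursive Inclusions with H\"older Iterate-Dependent Markov Noise:\\
Smooth Additive Noise Lowers the Central Limit Threshold to One Quarter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study stochastic approximation with iterate-dependent Markov noise near a nondegenerate equilibrium at which the mean field is differentiable and the frozen chain is uniformly ergodic. The step sizes $a(n)$ are of order $n^{-\alpha}$, $1/2<\alpha\le1$. The drift and the transition kernel (in total variation) are only H\"older continuous in the iterate, with exponent $\gamma\in(0,1)$. The Poisson equation method bounds the resulting error by $a(n)^\gamma$, so it yields a central limit theorem only for $\gamma>1/2$. We show that if the additive noise is i.i.d.\ and centered, with finite fourth moment and finite Fisher information, then the exponent $\gamma$ improves to $\min\{2\gamma,(1+\gamma)/2\}$, and that this is optimal for every $\gamma$. Hence, for $\gamma>1/4$, the usual central limit theorem holds at stable equilibria and unstable equilibria are avoided. Scalar examples with linear drift and Gaussian additive noise show that the central limit theorem can fail at $\gamma=1/4$, and that for $\gamma<1/4$ the iterates can converge to an unstable equilibrium. For finite state spaces and continuous semialgebraic data, both conclusions hold with no restriction on the exponent.
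\end{abstract}

\section{Introduction}
A stochastic approximation scheme with iterate-dependent Markov noise has the form
\begin{equation}\label{std}
X_{n+1}=X_n+a(n)\left(h(X_n,S_n)+M_{n+1}\right),
\end{equation}
where $S_{n+1}$ is drawn from a kernel $\Pi(X_n,S_n)$ and $M_{n+1}$ is additive noise. If the chain with the iterate frozen at $x$ has stationary law $\mu_x$, one expects the iterates to follow the o.d.e.
\[
\frac{dx}{dt}=\bar h(x),\qquad \bar h(x):=\int h(x,s)\,\mu_x(ds).
\]
This is proved in \cite{bmp} by means of the Poisson equation, and later work showed that very little regularity is needed. Continuous kernels are treated in \cite{borkar} and discontinuous drifts in \cite{fmsv}. Yaji and Bhatnagar \cite{yb} allow a set-valued drift together with a merely continuous kernel on a compact state space. They show that the limit set of bounded iterates is internally chain transitive for an averaged differential inclusion.

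A limit set theorem leaves two questions open: whether an unstable equilibrium can be the limit, and how the iterates fluctuate around a stable one. The known answers need much more than continuity. If $u(x,\cdot)$ solves the Poisson equation, then the Markov noise is the sum of a martingale difference, a telescoping term and the error
\begin{equation}\label{g}
g_{n+1}:=u(X_{n+1},S_{n+1})-u(X_n,S_{n+1}).
\end{equation}
For $\gamma$-H\"older data this error has size $a(n)^\gamma$, while the fluctuations have size $a(n)^{1/2}$. Accordingly, the central limit theorem of \cite{fort} asks for an exponent above $1/2$, and that of \cite{bcdkm} for Lipschitz dependence. The nonconvergence theorems going back to \cite{pemantle,bd} meet the same barrier, since square summability of the error also requires $\gamma>1/2$. For recent quantitative Gaussian approximations see \cite{cqz,zx}, and for the difficulties caused by non-Lipschitz kernels see section 6.2 of \cite{cm}. A rough kernel is compatible with a smooth mean field. For instance, a sampler with a fixed target can be tuned by the iterate in any way without changing $\bar h$.

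In this paper we show that the errors \eqref{g} cancel when the additive noise has a smooth density, and we determine by how much. We work near an equilibrium at which $\bar h$ is differentiable and nondegenerate and the frozen chain is uniformly ergodic. The steps are $a(n)=a_0(n+1)^{-\alpha}$ with $1/2<\alpha\le1$. The additive noise is i.i.d.\ and centered, with finite fourth moment and finite Fisher information, and its variance may be arbitrarily small. The drift may be set-valued, provided it lies within $o(|x-x^*|)$ of a H\"older function near the equilibrium $x^*$. With $\theta=\min\{2\gamma,(1+\gamma)/2\}$, we prove the following.
\begin{itemize}
\item[(a)] Over one unit of o.d.e.\ time, the accumulated error is of order $a(n)^\theta+a(n)^{\gamma/2}|X_n-x^*|$ (Theorem \ref{main}, stated for a localized process).
\item[(b)] If $\gamma>1/4$, the usual central limit theorem holds on the event of convergence to a stable equilibrium, and convergence to an unstable equilibrium has probability zero. If $\alpha<1$, $\alpha\theta>1/2$ and the nonlinear terms are at most quadratic, the averaged iterates have the Polyak--Juditsky covariance (Theorems \ref{clt} and \ref{trap}).
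\item[(c)] The exponent $\theta$ is attained for every $\gamma\in(0,1)$. The two central limit theorems can fail when $\gamma\le1/4$ and $\alpha\theta\le1/2$ respectively. For $\gamma<1/4$, an unstable equilibrium can be the limit in spite of Gaussian noise (Theorems \ref{sharp1} and \ref{sharp2}).
\item[(d)] Under a bound on the variation along segments, $\theta$ improves to $(1+\gamma)/2$, which always exceeds $1/2$. This covers all continuous semialgebraic data on a finite state space (Corollary \ref{semialg}).
\end{itemize}
If the additive noise is degenerate, the threshold $1/2$ cannot be lowered in general (section \ref{degenerate}). Our theorems do not contain those of \cite{fort,bcdkm}, which need no additive noise and allow chains that are not uniformly ergodic.

The proof estimates the regularity of the law of $(X_n,S_n)$ instead of the size of $g_{n+1}$. A smooth law forces cancellation in \eqref{g}. That cancellation in turn keeps the recursion close to a frozen one, whose law is smooth. The two implications close into a contraction.

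Several tools come from elsewhere. Measuring the regularity of a law by finite differences and comparison with a frozen process is the method of Debussche and Fournier \cite{df}. The exponent $(1+\gamma)/2$ is familiar from regularization by noise for Euler schemes \cite{bdg}. The dyadic martingale argument in Theorem \ref{main} is the one behind \cite{pu} and \cite{le}, and the treatment of averages follows \cite{pj}. To our knowledge, the estimate of section \ref{reg} and the threshold $1/4$ are new.

\medskip\noindent\emph{Organization of the paper:}

Section \ref{ass} gives the recursion and discusses the assumptions. Section \ref{back} collects facts on frozen chains and on sums of the additive noise. Section \ref{reg} contains the regularity estimate. Section \ref{anal} derives the main result and then the limit theorems. Section \ref{sharp} gives the counterexamples, section \ref{app} two applications, and section \ref{concl} some open questions.

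\section{Recursion and assumptions}\label{ass}
Let $(\Omega,\F,\{\F_n\},\Prob)$ be a filtered probability space, $\cS$ a Polish space and $U$ the closed unit ball of $\R^d$. We consider
\begin{equation}\label{rec}
X_{n+1}-X_n-a(n)M_{n+1}=a(n)V_n,\qquad V_n\in H(X_n,S_n),
\end{equation}
where $X_n,S_n,V_n,M_n$ are $\F_n$-measurable. The equilibrium is placed at the origin, and $B$ is a closed ball around it. Fix $\gamma\in(0,1)$ and a nondecreasing function $\delta\ge0$ with $\delta(0+)=0$. For a signed measure, $\|\cdot\|$ is the total variation norm.
\begin{itemize}
\item[(A1)] There is a bounded measurable $h:B\times\cS\to\R^d$, $\gamma$-H\"older in $x$ uniformly in $s$, such that $H(x,s)\subseteq h(x,s)+\delta(|x|)|x|\,U$ on $B\times\cS$.
\item[(A2)] $\Prob(S_{n+1}\in\cdot\mid\F_n)=\Pi(X_n,S_n)$, and $\sup_s\|\Pi(x,s)-\Pi(x',s)\|\le C|x-x'|^\gamma$ on $B$. Writing $\Pi_x:=\Pi(x,\cdot)$, there is a probability measure $\mu_0$ with $\sup_s\|\Pi_0^i(s,\cdot)-\mu_0\|\to0$ as $i\to\infty$.
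\item[(A3)] $a(n)=a_0(n+1)^{-\alpha}$ with $a_0>0$ and $1/2<\alpha\le1$. We put $\iota:=1/a_0$ if $\alpha=1$, and $\iota:=0$ otherwise.
\item[(A4)] $M_{n+1}$ is independent of $\F_n\vee\sigma(S_{n+1})$. It has a fixed density $p\in W^{1,1}(\R^d)$ with mean zero, finite fourth moment and $\int_{p>0}|\nabla p|^2/p<\infty$.
\end{itemize}
By Lemma \ref{frozen} below, after shrinking $B$, each $\Pi_x$ with $x\in B$ has a unique stationary law $\mu_x$. Thus $\bar h$ is defined on $B$.
\begin{itemize}
\item[(A5)] There is a matrix $A$ with $|\bar h(x)-Ax|\le\delta(|x|)|x|$ on $B$. No eigenvalue of $A$ has real part in $[-\iota/2,0]$.
\end{itemize}

Assumption (A1) contains the single-valued recursion \eqref{std}. It also allows discontinuities and arbitrary adapted errors of size $o(|x|)$. The ergodicity in (A2) concerns one kernel only. For finite $\cS$ it says that $\Pi_0$ has a single recurrent class, which is aperiodic. Assumption (A4) holds for every nondegenerate centered Gaussian law, and can be arranged by adding a small perturbation to a scheme that has no additive noise. Assumption (A5) asks for differentiability at one point. For $\alpha<1$ its spectral condition is hyperbolicity, and for $\alpha=1$ it includes the usual requirement that the gain be large enough.

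For $x,x'\in B$ let
\[
\dd(x,x'):=\sup_s\left(|h(x,s)-h(x',s)|+\|\Pi(x,s)-\Pi(x',s)\|\right),
\]
so that $\dd(x,x')\le C|x-x'|^\gamma$. The following condition is optional.
\begin{itemize}
\item[(V)] Whenever $x_0,\dots,x_N$ lie in this order on a segment in $B$, we have $\sum_{i<N}\dd(x_i,x_{i+1})\le C|x_N-x_0|^\gamma$, with $C$ independent of $N$.
\end{itemize}
We treat both cases together by setting
\begin{equation}\label{theta}
\theta:=\min\left\{2\gamma,\tfrac{1+\gamma}{2}\right\}\ \text{ in general},\qquad
\theta:=\tfrac{1+\gamma}{2}\ \text{ when (V) is assumed}.
\end{equation}
Assumptions (A1)--(A5) are in force in sections \ref{back}--\ref{anal}. Constants $C,c>0$ may change from line to line.

\section{Background}\label{back}
For a measurable function $\phi(x,s)$, we write $[\phi]$ for its $\gamma$-H\"older constant in the first variable, uniformly in $s$. Operators on bounded functions carry the norm induced by $\|\cdot\|_\infty$. A measure $\mu$ is identified with the operator $\phi\mapsto\int\phi\,d\mu$.

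\subsection{Frozen chains and the Poisson equation}
\begin{lemma}\label{frozen}
After shrinking $B$, each $\Pi_x$, $x\in B$, has a unique stationary law $\mu_x$. There is $\rho\in(0,1)$ such that, for $x,x'\in B$ and $i\ge0$,
\[
\|\Pi_x^i-\mu_x\|\le C\rho^i,\qquad
\|(\Pi_x^i-\mu_x)-(\Pi_{x'}^i-\mu_{x'})\|\le C\rho^i\,\dd(x,x').
\]
\end{lemma}
\begin{proof}
Some power $\Pi_0^N$ has Dobrushin coefficient at most $1/4$. For small $x$, that of $\Pi_x^N$ is then at most $1/2$. This gives $\mu_x$ and the first bound. The identity
\[
\mu_x-\mu_{x'}=\mu_x(\Pi_x-\Pi_{x'})\sum_{i\ge0}(\Pi_{x'}^i-\mu_{x'})
\]
gives the second bound for $i=0$. For $i\ge1$ we have $\Pi_x^i-\mu_x=(\Pi_x-\mu_x)^i$. Telescoping the difference of the two powers gives $Ci\rho^{i}\dd(x,x')$, and it remains to enlarge $\rho$.
\end{proof}

Put $f:=h-\bar h$ and $u(x,\cdot):=\sum_{i\ge0}\Pi_x^if(x,\cdot)$. By the lemma, both functions are bounded and change by at most $C\dd(x,x')$ between $x$ and $x'$. Both have $\mu_x$-mean zero, and
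\[
u(x,\cdot)-\Pi_xu(x,\cdot)=f(x,\cdot).
\]
We write $f_0,u_0$ for their values at $x=0$, and define
\begin{equation}\label{Gamma}
Q(x,s):=\operatorname{Cov}(M_1)+\operatorname{Cov}_{\Pi(x,s)}\big(u(x,\cdot)\big),\qquad
\Gamma:=\int Q(0,s)\,\mu_0(ds).
\end{equation}
The matrix $\Gamma$ is the usual asymptotic covariance of the noise at the equilibrium. It is positive definite by (A4).

\subsection{Smoothing by the additive noise}
\begin{lemma}\label{smooth}
Let $L\ge1$. With constants depending on $L$, the following hold.
\begin{itemize}
\item[(i)] $\int(1+|v|^2)\,|p(v-z)-p(v-z')|\,dv\le C|z-z'|$ for $|z|,|z'|\le L$.
\item[(ii)] If $b_1,\dots,b_\ell\ge1/L$, the density $q$ of $N=\sum_{i\le\ell}b_iM_i$ satisfies $\int|\nabla q|\le C\ell^{-1/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz and (A4), $\int(1+|v|^2)|\nabla p|<\infty$, which gives (i). For a smooth compactly supported $\chi$, integrate by parts in each $M_i$ and average over $i$:
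\[
\E\nabla\chi(N)=-\E\Big[\chi(N)\,\frac1\ell\sum_{i\le\ell}b_i^{-1}\frac{\nabla p}{p}(M_i)\Big].
\]
The summands are independent, centered and square integrable. So the right side is at most $C\ell^{-1/2}\|\chi\|_\infty$ in norm, which gives (ii).
\end{proof}

\section{Regularity of the law of the iterates}\label{reg}
In this section we follow the recursion for $O(1/a)$ steps of size about $a$, and we measure space in units of $a$.

Fix $L\ge1$, and let $a>0$ be so small that the cube $\mathcal Q_a:=[-a^{\gamma/2},a^{\gamma/2}]^d$ lies in $B$. For $y\in\R^d$, let $\hat y$ be the point of $\mathcal Q_a$ nearest to $ay$. With $\epsilon:=a^{\gamma^2/2}$ we have
\begin{equation}\label{small}
\dd(\hat y,0)\le C\epsilon,\qquad \dd(\hat y,\hat y')\le Ca^\gamma|y-y'|^\gamma.
\end{equation}
Let $(Y_j,S_j)_{0\le j\le m}$ be an adapted process with arbitrary initial law such that
\begin{equation}\label{Y}
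Y_{j+1}=Y_j+b_j\big(f(\hat Y_j,S_j)+\zeta_j+M_{j+1}\big),\qquad
\Prob(S_{j+1}\in\cdot\mid\F_j)=\Pi(\hat Y_j,S_j).
\end{equation}
Here the $M_j$ satisfy (A4), the $b_j$ are deterministic, the $\zeta_j$ are adapted, and
\[
m\le L/a,\qquad 1/L\le b_j\le1,\qquad |b_{j+1}-b_j|\le La,\qquad |\zeta_j|\le1,\qquad \E|\zeta_j|\le\beta.
\]
Our aim is to bound
\[
T_k:=\sup\left\{\big|\E\left[\phi(Y_{k+1},S_{k+1})-\phi(Y_k,S_{k+1})\right]\big|:\ \phi\text{ bounded},\ [\phi]\le1\right\}.
\]
The classical argument uses only the obvious bound $T_k\le C$.

Let $\lambda_j$ be the law of $(Y_j,S_j)$, and let $\Delta_z\psi(y,\cdot):=\psi(y+z,\cdot)-\psi(y,\cdot)$. Define
\[
\omega_j(r):=\sup_{|z|\le r,\ \|\psi\|_\infty\le1}|\lambda_j(\Delta_z\psi)|,\qquad
J_j:=\int_1^\infty\omega_j(r)\,r^{\gamma-2}\,dr,\qquad
\kappa(r):=a^{\theta-\gamma}r^{(1-\gamma)/2}.
\]
Since $\omega_j\le2$, we have $J_j\le C$. Also $\omega_j(tr)\le(1+t)\omega_j(r)$ for $t>0$, and the same holds for $\kappa$. Finally, put
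\[
K_y(s;dv,ds'):=p(v-f(\hat y,s))\,dv\;\Pi(\hat y,s)(ds').
\]
Let $\|\cdot\|_*$ be the total variation norm with weight $1+|v|^2$. By Lemma \ref{smooth}(i), $\|K_y(s)\|_*\le C$ and $\|K_y(s)-K_{y'}(s)\|_*\le C\dd(\hat y,\hat y')$.

The first lemma moves a finite difference from a test function onto the law. It is the only place where the two cases in \eqref{theta} differ.

\begin{lemma}\label{move}
Let $|R(y,v,s')|\le1+|v|^2$, $r\ge1$ and $|z|\le r$. Then
\begin{align*}
\Big|\iint\Delta_zR\;K_y(s;dv,ds')\,\lambda_j(dy,ds)\Big|&\le C\left(\omega_j(r)+\kappa(r)\right),\\
\Big|\iint\Delta_zR\;(K_y-K_0)(s;dv,ds')\,\lambda_j(dy,ds)\Big|&\le C\left(\epsilon\,\omega_j(r)+\kappa(r)\right).
\end{align*}
\end{lemma}
\begin{proof}
Let $K'_y$ be either of the two kernels, and put $\psi(y,s):=\int R(y,\cdot)\,dK'_y(s)$. The inner integral equals
\[
\Delta_z\psi(y,s)+\int R(y+z,\cdot)\,d(K_y-K_{y+z})(s).
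\]
We have $\|\psi\|_\infty\le C$ in the first case and $\|\psi\|_\infty\le C\epsilon$ in the second. It therefore suffices to show
\[
\int\dd(\hat y,\widehat{y+z})\,d\lambda_j\le C\left(\epsilon\,\omega_j(r)+\kappa(r)\right).
\]
In the general case, $\theta-\gamma=\min\{\gamma,(1-\gamma)/2\}$. So the integrand is at most $C\min\{1,ar\}^\gamma\le C(ar)^{\theta-\gamma}\le C\kappa(r)$.

Under (V), put $y_i:=y-iz$ and $\chi(y):=\sum_{i\ge0}\dd(\hat y_i,\hat y_{i+1})$. The projection onto $\mathcal Q_a$ maps a line to a polygonal path with at most $2d+1$ pieces, each of length $O(a^{\gamma/2})$. Hence $0\le\chi\le C\epsilon$. The integrand equals $\Delta_z\chi(y)$, so the integral is at most $C\epsilon\,\omega_j(r)$.
\end{proof}

Next we show that regularity of the law implies cancellation. Call $\phi$ \emph{centered} if $\int\phi(y,s)\,\mu_{\hat y}(ds)=0$ for every $y$.

\begin{lemma}\label{cancel}
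\begin{itemize}
\item[(i)] $T_k\le C(J_k+a^{\theta-\gamma}+\beta)$ for $k<m$.
\item[(ii)] Let $\tilde T_k:=\sum_{i<k}\rho^{k-1-i}T_i$. Every bounded centered $\phi$ satisfies
\[
|\lambda_k(\phi)|\le C\rho^k\|\phi\|_\infty+C\left([\phi]+a^\gamma\|\phi\|_\infty\right)\tilde T_k.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $[\phi]\le1$ and $D(y,v,s'):=\phi(y+b_kv,s')-\phi(y,s')$, so that $|D|\le|v|^\gamma$. Let $\Lambda$ be the measure $\lambda_k(dy,ds)K_y(s;dv,ds')$. By Lemma \ref{smooth}(i), the expectation in the definition of $T_k$ is $\Lambda(D)+O(\beta)$.

Let $G_t$ be the heat semigroup in $y$, with $\partial_tG_t=\sum_i\partial_i^2G_t$. For $q=1,2$ we have $\|\nabla^qG_t\phi\|_\infty\le Ct^{(\gamma-q)/2}$. Hence
\[
|G_tD|\le C|v|\,t^{(\gamma-1)/2},\qquad|\partial_iG_{t/2}D|\le C|v|\,t^{\gamma/2-1}.
\]
The first bound tends to zero as $t\to\infty$, so
\[
D=(D-G_1D)-\sum_i\int_1^\infty\partial_iG_{t/2}\left(\partial_iG_{t/2}D\right)dt.
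\]
The convolution kernel of $\partial_iG_{t/2}$ has integral zero. So this operator has the form $\int\varphi_t(z)\Delta_z\,dz$, with $\int(1+|z|/\sqrt t)\,|\varphi_t(z)|\,dz\le Ct^{-1/2}$. Similarly, $G_1-I$ is a Gaussian average of the operators $\Delta_z$. Lemma \ref{move} now gives
\[
|\Lambda(D)|\le C(\omega_k+\kappa)(1)+C\int_1^\infty t^{(\gamma-3)/2}\,(\omega_k+\kappa)(\sqrt t)\,dt\le C(J_k+a^{\theta-\gamma}).
\]
In the last step we substituted $r=\sqrt t$ and used $\omega_k(1)\le CJ_k$.

(ii) Put $\phi_i(y,\cdot):=\Pi_{\hat y}^i\phi(y,\cdot)=(\Pi_{\hat y}^i-\mu_{\hat y})\phi(y,\cdot)$. By Lemma \ref{frozen} and \eqref{small},
\[
\|\phi_i\|_\infty\le C\rho^i\|\phi\|_\infty,\qquad[\phi_i]\le C\rho^i\left([\phi]+a^\gamma\|\phi\|_\infty\right).
\]
Since $\E\phi_i(Y_j,S_{j+1})=\lambda_j(\phi_{i+1})$, we have $|\lambda_{j+1}(\phi_i)-\lambda_j(\phi_{i+1})|\le[\phi_i]\,T_j$. Sum this over $i+j=k-1$.
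\end{proof}

For the converse implication we need an expansion of the frozen dynamics. Fix $1\le k\le m$, $r\ge1$, $|z|\le r$ and $\|\psi\|_\infty\le1$. Define, backwards in time,
\[
w_k:=\Delta_z\psi,\qquad w_j(y,s):=\int w_{j+1}(y+b_jv,s')\,K_0(s;dv,ds'),
\]
and let $\bar w_j(y):=\int w_j(y,s)\,\mu_0(ds)$. Throughout, $\ell:=k-j$ and $\eta_\ell:=\min\{1,r/\sqrt\ell\}$.

\begin{lemma}\label{expand}
For $\ell\ge3$ and $q=0,1,2$, we have $\|\nabla^qw_j\|_\infty\le C\eta_\ell\,\ell^{-q/2}$. For $\ell\ge4$,
\begin{equation}\label{expansion}
w_{j+1}(y+b_jv,s')=\bar w_{j+1}(y)+b_j\left(v+u_0(s')\right)\cdot\nabla\bar w_{j+1}(y)+R_j(y,v,s'),
\end{equation}
where $|R_j|\le C(1+|v|^2)\,\eta_\ell/\ell$.
\end{lemma}
\begin{proof}
In the frozen dynamics the chain is independent of the additive noise. So $w_j$ is $\Delta_z$ applied to the convolution of a function bounded by one with the density of $\sum_{i=j}^{k-1}b_iM_{i+1}$, reflected. Split this sum into three groups of at least $\lfloor\ell/3\rfloor$ terms. Put each derivative on a separate group and $\Delta_z$ on the third. Lemma \ref{smooth}(ii) gives the first assertion.

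For $\ell\ge4$, Taylor's formula and $\E M_1=0$ give
\begin{equation}\label{taylor}
w_j=\Pi_0w_{j+1}+b_jf_0\cdot\Pi_0\nabla w_{j+1}+O(\eta_\ell/\ell),\qquad
\nabla w_j=\Pi_0\nabla w_{j+1}+O(\eta_\ell/\ell).
\end{equation}
We use the following observation twice. Suppose that functions $\chi_j$ have $\mu_0$-mean zero, that $\chi_{k-3}=O(1)$, and that $\chi_j=\Pi_0\chi_{j+1}+O(\eta_\ell/\ell)$ for $\ell\ge4$. Then $\chi_j=O(\eta_\ell/\ell)$. Indeed, the error terms have mean zero, so $\Pi_0^i$ reduces them by the factor $C\rho^i$, while $\eta_{\ell-i}/(\ell-i)\le(1+i)^{3/2}\eta_\ell/\ell$.

Integrating the second relation in \eqref{taylor} against $\mu_0$ gives $\nabla\bar w_j=\nabla\bar w_{j+1}+O(\eta_\ell/\ell)$. The observation, with $\chi_j=\nabla w_j-\nabla\bar w_j$, then gives
\begin{equation}\label{grad}
\nabla w_j=\nabla\bar w_j+O(\eta_\ell/\ell).
\end{equation}
Insert this in the first relation and subtract the mean:
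\[
w_j-\bar w_j=\Pi_0(w_{j+1}-\bar w_{j+1})+b_jf_0\cdot\nabla\bar w_{j+1}+O(\eta_\ell/\ell).
\]
Now $f_0=u_0-\Pi_0u_0$ and $|b_{j+1}-b_j|\le C/\ell$. So the observation applies to $\chi_j=w_j-\bar w_j-b_ju_0\cdot\nabla\bar w_j$, and
\[
w_j=\bar w_j+b_ju_0\cdot\nabla\bar w_j+O(\eta_\ell/\ell).
\]
To obtain \eqref{expansion}, expand $w_{j+1}(y+b_jv,s')$ to first order in $v$, and use this formula and \eqref{grad} at time $j+1$.
\end{proof}

\begin{proposition}\label{key}
For all sufficiently small $a$ and all $k<m$,
\[
T_k\le C\Psi_k,\qquad\text{where }\ \Psi_k:=(k+1)^{(\gamma-1)/2}+a^{\theta-\gamma}+\beta a^{-\gamma/2}.
\]
The constant and the threshold on $a$ depend only on $L$ and the data in the assumptions.
\end{proposition}
\begin{proof}
\emph{Step 1: comparison with the frozen dynamics.} With the notation above,
\[
\lambda_k(\Delta_z^2\psi)=\lambda_0(\Delta_zw_0)+\sum_{j<k}\left[\lambda_{j+1}(\Delta_zw_{j+1})-\lambda_j(\Delta_zw_j)\right].
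\]
The first term is $O(\eta_k)$. The frozen dynamics commutes with $\Delta_z$, so the $j$-th summand equals
\begin{equation}\label{summand}
\iint\Delta_zw_{j+1}(y+b_jv,s')\,(K_y-K_0)(s;dv,ds')\,\lambda_j(dy,ds)+O\big(\beta\,\eta_\ell\,\ell^{-1/2}\big).
\end{equation}
The last term accounts for $\zeta_j$. It comes from the gradient bound of Lemma \ref{expand} if $\ell\ge4$, and from Lemma \ref{smooth}(i) if $\ell\le3$.

For $\ell\le3$, Lemma \ref{move} bounds the integral in \eqref{summand} by $C(\epsilon\,\omega_j(r)+\kappa(r))$. For $\ell\ge4$ we insert \eqref{expansion}. Its first term contributes zero, since $K_y-K_0$ has mass zero. By Lemma \ref{move}, $R_j$ contributes at most $C(\eta_\ell/\ell)(\epsilon\,\omega_j(r)+\kappa(r))$. The middle term contributes $b_j\lambda_j(\phi)$, where
\[
\phi:=F\cdot\Delta_z\nabla\bar w_{j+1},\qquad F(y,s):=f(\hat y,s)+\Pi_{\hat y}u_0(s)-u_0(s).
\]
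The function $F$ is centered, because $\mu_{\hat y}$ is stationary for $\Pi_{\hat y}$. Since $\bar w_{j+1}$ does not depend on $s$, $\phi$ is centered too.

We have $F(0,\cdot)=0$, so \eqref{small} gives $\|F\|_\infty\le C\epsilon$ and $[F]\le Ca^\gamma$. Interpolation in Lemma \ref{expand} gives $[\nabla\bar w_{j+1}]\le C\eta_\ell\,\ell^{-(1+\gamma)/2}$. Moreover $a^\gamma\le C\epsilon\,\ell^{-\gamma/2}$, since $\ell\le L/a$. Hence
\[
\|\phi\|_\infty\le C\eta_\ell\,\ell^{-1/2},\qquad[\phi]+a^\gamma\|\phi\|_\infty\le C\epsilon\,\eta_\ell\,\ell^{-(1+\gamma)/2}.
\]
Define $\omega^{(2)}_k$ like $\omega_k$, with $\Delta_z^2$ in place of $\Delta_z$. By Lemma \ref{cancel}(ii), for $r\ge1$,
\begin{equation}\label{second}
\omega_k^{(2)}(r)\le C\eta_k+C\sum_{j<k}\eta_\ell\left[\frac{\beta+\rho^j}{\ell^{1/2}}+\frac{\epsilon\,\tilde T_j}{\ell^{(1+\gamma)/2}}+\frac{\epsilon\,\omega_j(r)+\kappa(r)}{\ell}\right].
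\end{equation}

\emph{Step 2: integration over scales.} The identity $2\Delta_z=\Delta_{2z}-\Delta_z^2$ gives $2\omega_k(r)\le\omega_k(2r)+\omega_k^{(2)}(r)$. Therefore
\[
(2-2^{1-\gamma})\,J_k\le\int_1^\infty\omega_k^{(2)}(r)\,r^{\gamma-2}\,dr.
\]
We integrate \eqref{second}, using
\[
\int_1^\infty\eta_\ell\,r^{\gamma-2}dr\le C\ell^{(\gamma-1)/2},\qquad
\sum_{\ell\ge1}\frac{\eta_\ell}{\ell}\le C\log(2r),\qquad
\int_1^\infty\kappa(r)\log(2r)\,r^{\gamma-2}dr\le Ca^{\theta-\gamma}.
\]
For the term with $\omega_j$ we use only $\eta_\ell\le1$. The terms with $\beta$ sum to $O(\beta k^{\gamma/2})$, and those with $\rho^j$ to $O(k^{\gamma/2-1})$. The result is
\begin{equation}\label{closed}
J_k\le C\Psi_k+C\epsilon\sum_{j<k}\frac{J_j+\tilde T_j}{k-j}.
\end{equation}
This also holds for $k=0$.

\emph{Step 3: absorption.} Let $\Theta:=\max_{k\le m}J_k/\Psi_k<\infty$. By Lemma \ref{cancel}(i), both $T_j$ and $\tilde T_j$ are at most $C(1+\Theta)\Psi_j$. Splitting the sum at $j=k/2$ shows that $\sum_{j<k}\Psi_j/(k-j)\le C\Psi_k\log(2m)$. Thus \eqref{closed} gives
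\[
\Theta\le C+C\epsilon\log(2L/a)\,(1+\Theta).
\]
As $\epsilon$ is a positive power of $a$, we get $\Theta\le C$ for small $a$, and the claim follows.
\end{proof}

\section{Recursion analysis}\label{anal}
\subsection{Preliminaries}\label{prelim}
We first localize. Fix a small $r_0>0$, and then a large $n_0$. Extend $f$, $\Pi$, $u$ and $Q$ from $r_0U$ to $\R^d$ by composing them with the projection onto $r_0U$. By a \emph{localized process} we mean an adapted process, defined for $n\ge n_0$ and with $X_{n_0}\in L^2$, that uses the extended kernel and satisfies (A4) and
\begin{equation}\label{loc}
X_{n+1}=X_n+a(n)\left(AX_n+e_n+f(X_n,S_n)+M_{n+1}\right),\qquad|e_n|\le2\delta(|X_n|\wedge r_0)\,|X_n|,
\end{equation}
with $e_n$ adapted. About the extensions we use only that they are bounded and H\"older on $\R^d$ and satisfy the Poisson equation.

By (A1) and (A5), recursion \eqref{rec} has the form \eqref{loc} while it is in $r_0U$. On an extension of the probability space we therefore obtain a localized process as follows. Follow \eqref{rec} from time $n_0$ until it leaves $r_0U$, and continue with $e_n=0$ afterwards. If $|X_{n_0}|>r_0$, start from the origin with $e_n=0$ instead. On
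\[
\Omega_0:=\{X_n\to0\}
\]
the two processes agree for all $n\ge n_0$, outside an event whose probability tends to zero as $n_0\to\infty$.

In Lemma \ref{bias} and Theorem \ref{main} below, the constants do not depend on $r_0$, $n_0$ or the particular localized process. A localized process remains one from time $n$ on under $\Prob(\cdot\mid E)$, for any $E\in\F_n$ of positive probability. So each estimate also holds conditionally on $\F_n$.

With $g_{n+1}$ as in \eqref{g}, define
\begin{align*}
\xi_{n+1}&:=M_{n+1}+u(X_n,S_{n+1})-\E[u(X_n,S_{n+1})\mid\F_n],\\
\varepsilon_{n+1}&:=u(X_n,S_n)-u(X_{n+1},S_{n+1})+g_{n+1}.
\end{align*}
The Poisson equation turns \eqref{loc} into
\begin{equation}\label{decomp}
X_{n+1}=X_n+a(n)\left(AX_n+e_n+\xi_{n+1}+\varepsilon_{n+1}\right).
\end{equation}
The $\xi_{n+1}$ are martingale differences with bounded conditional fourth moments and conditional covariance $Q(X_n,S_n)$. We also have the crude bound
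\begin{equation}\label{crude}
|g_{n+1}|\le Ca(n)^\gamma\left(1+|X_n|+|M_{n+1}|\right).
\end{equation}

Let $t(n):=\sum_{k<n}a(k)$ and $n^+:=\min\{k:t(k)\ge t(n)+1\}$. We call $[n,n^+]$ a \emph{window} and put $X_n^*:=\max_{n\le k\le n^+}|X_k|$. By (A3), in a window we have $a(k)\ge ca(n)$ and $|a(k+1)-a(k)|\le Ca(n)^2$, and $n^+-n\le C/a(n)$. Consecutive windows start at $n_0$, $n_1:=n_0^+$, $n_2:=n_1^+$, and so on.

\subsection{Main result - Martingale approximation}
\begin{lemma}\label{bias}
For a localized process, $n_0\le n\le i\le k<n^+$ and $a:=a(n)$,
\[
\big|\E[g_{k+1}\mid\F_i]\big|\le C\left(a^\gamma(k-i+1)^{(\gamma-1)/2}+a^\theta+a^{\gamma/2}\,\E[X_n^*\mid\F_i]\right).
\]
\end{lemma}
\begin{proof}
The argument below applies under $\Prob(\cdot\mid E)$ for every $E\in\F_i$, so it suffices to treat unconditional expectations. Since $n_0$ is large, $\mathcal Q_a\subseteq r_0U$. Let $\nu$ be the first time from $i$ on at which $X$ is outside $\mathcal Q_a$.

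Let $(X',S')$ agree with $(X,S)$ from time $i$ up to and including time $\nu$. Afterwards let it evolve without the term $AX+e$, and with $f$ and $\Pi$ evaluated at the projection onto $\mathcal Q_a$. Then $(X'_{i+j}/a,S'_{i+j})$ has the form \eqref{Y}, with
\[
b_j=a(i+j)/a,\qquad\zeta_j=(AX_{i+j}+e_{i+j})1_{\{i+j<\nu\}},\qquad\beta=C\,\E X_n^*.
\]
Define $g'$ from $(X',S')$ by \eqref{g}. The function $(y,s)\mapsto u(ay,s)$ has H\"older constant at most $Ca^\gamma$. So Proposition \ref{key} gives $|\E g'_{k+1}|\le Ca^\gamma\Psi_{k-i}$, which is the required bound.

The variables $g_{k+1}$ and $g'_{k+1}$ agree outside the $\F_k$-measurable event $\{\nu\le k\}$. On this event $X_n^*>a^{\gamma/2}$. By \eqref{crude} and the bound $|g'_{k+1}|\le Ca^\gamma(1+|M_{k+1}|)$,
\[
\E|g_{k+1}-g'_{k+1}|\le Ca^\gamma\,\E\big[(1+X_n^*)1_{\{X_n^*>a^{\gamma/2}\}}\big]\le Ca^{\gamma/2}\,\E X_n^*.\qedhere
\]
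\end{proof}

\begin{theorem}[Martingale approximation]\label{main}
Assume (A1)--(A5), and let $\theta$ be as in \eqref{theta}. For a localized process and every $n\ge n_0$,
\begin{equation}\label{window}
\Big\|\max_{n\le k<n^+}\Big|\sum_{i=n}^{k}a(i)\,\varepsilon_{i+1}\Big|\,\Big\|_{L^2}\le C\left(a(n)^\theta+a(n)^{\gamma/2}\|X_n\|_{L^2}\right).
\end{equation}
Moreover, $\|X_n^*\|_{L^2}\le C\left(\|X_n\|_{L^2}+a(n)^{1/2}+a(n)^\theta\right)$.
\end{theorem}
\begin{proof}
Write $a=a(n)$, $m=n^+-n$ and $D:=a^\theta+a^{\gamma/2}\|X_n^*\|_{L^2}$. The last quantity is finite because the drift in \eqref{loc} grows linearly. We first bound the left side of \eqref{window} by $CD$. By summation by parts, the telescoping part of $\varepsilon$ contributes $O(a)$.

For $0\le i<m$ and $q\ge0$ put
\[
Z_i:=a(n+i)\,g_{n+i+1},\qquad Z_i^q:=\E\left[Z_i\mid\F_{n+2^q\lfloor i/2^q\rfloor}\right].
\]
Let $N$ be the least integer with $2^N\ge m$. Then
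\[
Z_i=(Z_i-Z_i^0)+\sum_{q<N}(Z_i^q-Z_i^{q+1})+Z_i^N.
\]
The terms $Z_i-Z_i^0$ are martingale differences. By \eqref{crude} and Doob's inequality, they contribute at most $Ca^{1/2+\gamma}(1+\|X_n^*\|_{L^2})\le CD$. By Lemma \ref{bias},
\[
\sum_i\|Z_i^N\|_{L^2}\le Ca\big(a^\gamma m^{(1+\gamma)/2}+mD\big)\le CD.
\]

Now fix $q<N$, and cut the indices into consecutive blocks $I$ of length $2^{q+1}$. By Lemma \ref{bias}, the variable $Z_I:=\sum_{i\in I}(|Z_i^q|+|Z_i^{q+1}|)$ satisfies
\[
\|Z_I\|_{L^2}\le Ca\big(a^\gamma2^{q(1+\gamma)/2}+2^qD\big).
\]
The sums of $Z_i^q-Z_i^{q+1}$ over whole blocks are martingale differences. An unfinished block contributes at most $\max_IZ_I\le(\sum_IZ_I^2)^{1/2}$. By Doob's inequality, level $q$ contributes at most
\[
3\Big(\sum_I\|Z_I\|_{L^2}^2\Big)^{1/2}\le Ca\sqrt m\,\big(a^\gamma2^{q\gamma/2}+2^{q/2}D\big).
\]
Since $2^N\le C/a$, the sum over $q<N$ is at most $C(a^{(1+\gamma)/2}+D)\le CD$. This proves the bound $CD$.

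Gronwall's inequality applied to \eqref{decomp}, together with Doob's inequality for $\xi$, gives
\[
\|X_n^*\|_{L^2}\le C\left(\|X_n\|_{L^2}+a^{1/2}+D\right).
\]
For large $n_0$, the term $Ca^{\gamma/2}\|X_n^*\|_{L^2}$ on the right can be absorbed on the left. This proves the second assertion, and substituting it in $D$ proves \eqref{window}.
\end{proof}

\subsection{Fluctuations and avoidance of unstable equilibria}
The martingale part is handled by the following standard lemma, proved in appendix \ref{appx}.

\begin{lemma}\label{gauss}
For each $n$ take a localized process, which may depend on $n$. Let $C_{n,k}$, $k\in\mathbb Z$, be deterministic matrices that vanish for $k<n_0$ and for all large $k$. Suppose that $\sum_k|C_{n,k}|^2$ is bounded and that, as $n\to\infty$,
\[
\sum_k|C_{n,k+1}-C_{n,k}|^2\to0,\qquad\sum_k|C_{n,k}|^2\,\E|X_k|^\gamma\to0,\qquad\sum_kC_{n,k}\Gamma C_{n,k}^{T}\to\Sigma.
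\]
Then $\sum_kC_{n,k}\,\xi_{k+1}\Rightarrow\mathcal N(0,\Sigma)$.
\end{lemma}

Put $\Phi(n,k):=\prod_{i=k}^{n-1}(I+a(i)A)$ and $\bar X_n:=\frac1n\sum_{k<n}X_k$.

\begin{theorem}[Stable equilibria]\label{clt}
Assume (A1)--(A5), that all eigenvalues of $A$ have negative real part, and that $\Prob(\Omega_0)>0$. Under $\Prob(\cdot\mid\Omega_0)$, the iterates of \eqref{rec} satisfy the following.
\begin{itemize}
\item[(i)] The sequence $a(n)^{-\min\{\theta,1/2\}}X_n$ is tight.
\item[(ii)] If $\gamma>1/4$, or if (V) holds, then
\[
a(n)^{-1/2}X_n\Rightarrow\mathcal N(0,\Sigma),\qquad\Sigma:=\int_0^\infty e^{\iota t}\,e^{tA}\,\Gamma\,e^{tA^T}dt.
\]
\item[(iii)] If $\alpha<1$, $\alpha\theta>1/2$ and $\delta(r)=O(r)$, then $\sqrt n\,\bar X_n\Rightarrow\mathcal N(0,A^{-1}\Gamma A^{-T})$.
\end{itemize}
\end{theorem}
\begin{proof}
It suffices to prove the assertions for localized processes, without conditioning. Indeed, for large $n_0$ there is $E\in\F_{n_0}$ whose symmetric difference with $\Omega_0$ has small probability. From time $n_0$ on, the law of the localized process under $\Prob(\cdot\mid E)$ is then close in total variation to that of \eqref{rec} under $\Prob(\cdot\mid\Omega_0)$.

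(i) Let $v(n):=a(n)^{\min\{\theta,1/2\}}$. By (A5), the eigenvalues of $A$ have real part below $-\iota/2$. Also $a(k)^{-1}\log(a(k)/a(k+1))\to\iota$. Hence
\begin{equation}\label{Phi}
|\Phi(n,k)|\le C\left(a(n)/a(k)\right)^{1/2}e^{-c(t(n)-t(k))},\qquad n_0\le k\le n.
\end{equation}
By \eqref{decomp},
\begin{equation}\label{voc}
X_n=\Phi(n,n_0)X_{n_0}+\sum_{k=n_0}^{n-1}a(k)\,\Phi(n,k+1)\left(\xi_{k+1}+e_k+\varepsilon_{k+1}\right).
\end{equation}
In $L^2$, the first term is $o(a(n)^{1/2})$ and the sum involving $\xi$ is $O(a(n)^{1/2})$. Put $\Theta_n:=\max_{n_0\le k\le n}\|X_k\|_{L^2}/v(k)$. The sum involving $e$ has norm at most $C\delta(r_0)\,\Theta_n\,v(n)$. For the sum involving $\varepsilon$, we sum by parts in each window and use \eqref{window} and \eqref{Phi}. Its norm is at most
\begin{equation}\label{eps}
Cv(n)\sum_{j:\,n_j<n}e^{-c(t(n)-t(n_j))}\;\frac{a(n_j)^\theta+a(n_j)^{\gamma/2}\|X_{n_j}\|_{L^2}}{v(n_j)}.
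\end{equation}
Thus $\Theta_n\le C'+C(\delta(r_0)+a(n_0)^{\gamma/2})\,\Theta_n$, where only $C'$ depends on $n_0$ and $X_{n_0}$. For small $r_0$ and large $n_0$ we conclude that
\begin{equation}\label{rate}
\|X_n\|_{L^2}=O(v(n)).
\end{equation}

(ii) Here $\theta>1/2$. The fractions in \eqref{eps} tend to zero, so \eqref{eps} is $o(a(n)^{1/2})$. By \eqref{rate} and Cauchy--Schwarz, $\E|e_k|=o(a(k)^{1/2})$. So the sum involving $e$ is $o(a(n)^{1/2})$ in $L^1$.

It remains to apply Lemma \ref{gauss} with $C_{n,k}=a(n)^{-1/2}a(k)\Phi(n,k+1)$ for $n_0\le k<n$. By \eqref{Phi}, $|C_{n,k}|^2\le Ca(k)e^{-c(t(n)-t(k))}$. Inside the range of summation, $|C_{n,k+1}-C_{n,k}|\le Ca(k)|C_{n,k}|$. These bounds and \eqref{rate} give the first two limits in the lemma. The third expression is a Riemann sum for $\Sigma$.

(iii) Divide \eqref{decomp} by $a(n)$ and sum from $n_0$ to $n-1$. For $\alpha<1$ and any $\theta$, summation by parts and \eqref{rate} give
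\[
\Big\|\sum_k\frac{X_{k+1}-X_k}{a(k)}\Big\|_{L^2}=O\big(v(n)/a(n)\big)=O\big(n^{\alpha/2}+n^{1-\alpha\theta}\big).
\]
By \eqref{window}, \eqref{rate} and summation by parts, the sum of $\varepsilon_{k+1}$ over any initial part of the $j$-th window is $O(a(n_j)^{\theta-1})$ in $L^2$. Summing over the windows gives $O(n^{1-\alpha\theta})$. Hence
\begin{equation}\label{avg}
\Big\|\sum_{k=n_0}^{n-1}\left(AX_k+e_k+\xi_{k+1}\right)\Big\|_{L^2}=O\big(n^{\alpha/2}+n^{1-\alpha\theta}\big).
\end{equation}
Under the hypotheses of (iii) this is $o(\sqrt n)$, and $\sum_k\E|e_k|=O(\sum_{k<n}a(k))=o(\sqrt n)$. Lemma \ref{gauss} with $C_{n,k}=n^{-1/2}A^{-1}$, $n_0\le k<n$, completes the proof.
\end{proof}

\begin{theorem}[Unstable equilibria]\label{trap}
Assume (A1)--(A5) and that $A$ has an eigenvalue with positive real part. If $\gamma>1/4$, or if (V) holds, then $\Prob(X_n\to0)=0$.
\end{theorem}
\begin{proof}
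It suffices to treat a localized process. Write $x=x^u+x^s$ for the decomposition into the unstable and stable subspaces of $A$. By (A5), there are norms on these subspaces and a number $b\in(0,1/2)$ with
\[
\|e^Ax^u\|\ge(1+2b)\|x^u\|,\qquad e^{\iota/2}\|e^Ax^s\|\le(1-2b)\|x^s\|.
\]
Put $\|x\|:=\max\{\|x^u\|,\|x^s\|\}$ and $\mathcal C:=\{x:\|x^u\|\ge\|x^s\|\}$. Let $x_j:=X_{n_j}$, $\mathsf a_j:=a(n_j)$ and $b':=be^{-\iota/2}/2$. Note that $\Phi(n_{j+1},n_j)\to e^A$ and $\mathsf a_j/\mathsf a_{j+1}\to e^\iota$.

Apply Gronwall's inequality and variation of constants to \eqref{decomp} over one window. For small $r_0$ and large $j$, this gives
\begin{equation}\label{step}
\|x_{j+1}-e^Ax_j\|\le b'\|x_j\|+N_j,\qquad\E[N_j^2\mid\F_{n_j}]\le C\left(\mathsf a_j+\mathsf a_j^\gamma\|x_j\|^2\right).
\end{equation}
Here $N_j$ is a constant times the largest norm of a partial sum of $a(k)(\xi_{k+1}+\varepsilon_{k+1})$ in the window. Its bound follows from Theorem \ref{main}, because $\theta>1/2$. Fix a large $R$, take $j$ large, and distinguish three cases.

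\emph{Case 1: $x_j\in\mathcal C$ and $\|x_j\|\ge R\sqrt{\mathsf a_j}$.} If $N_j\le b'\|x_j\|$, then $x_{j+1}\in\mathcal C$ and $\|x_{j+1}\|\ge(1+b)\|x_j\|$. This condition fails with conditional probability at most $C(\mathsf a_j/\|x_j\|^2+\mathsf a_j^\gamma)$. After at most $C\log(1/\mathsf a_j)$ consecutive successes, the norm exceeds one. The probability of a failure before that is at most $CR^{-2}+C\mathsf a_j^\gamma\log(1/\mathsf a_j)\le1/2$.

\emph{Case 2: $x_j\notin\mathcal C$ and $\|x_j\|\ge R\sqrt{\mathsf a_j}$.} Put $z_j:=\|x_j^s\|/\sqrt{\mathsf a_j}$. By \eqref{step}, $\E[z_{j+1}\mid\F_{n_j}]\le(1-b)z_j$. Since $z_j\ge R$ in this case, the process almost surely leaves it after finitely many windows.

\emph{Case 3: $\|x_j\|<R\sqrt{\mathsf a_j}$.} Let $E_j\in\F_{n_j}$ be any events of positive probability on which this case holds, for a sequence of indices $j\to\infty$. Under $\Prob(\cdot\mid E_j)$, Theorem \ref{main} shows that the terms $e$ and $\varepsilon$ contribute $o(\sqrt{\mathsf a_j})$ in probability over the window. By Lemma \ref{gauss},
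\[
\frac{x_{j+1}-e^Ax_j}{\sqrt{\mathsf a_j}}\Rightarrow\mathcal N\Big(0,\int_0^1e^{-\iota t}e^{(1-t)A}\,\Gamma\,e^{(1-t)A^T}dt\Big).
\]
This law has full support. There is a fixed nonempty open set, far out along the unstable subspace, such that $x_{j+1}$ is in Case 1 whenever the left side belongs to that set. The $E_j$ were arbitrary. So there is $p_0>0$ such that, for all large $j$, Case 3 is followed by Case 1 with conditional probability at least $p_0$.

Together the three cases give $\Prob(\sup_{i\ge j}\|x_i\|\ge1\mid\F_{n_j})\ge p_0/2$ for all large $j$. By L\'evy's zero-one law, almost surely $\sup_{i\ge j}\|x_i\|\ge1$ for every $j$.
\end{proof}

\section{Sharpness of the exponents}\label{sharp}
In this section $a(n)=(n+1)^{-\alpha}$ with $1/2<\alpha\le1$, $X_0=0$, the drift is single-valued and $\cS=\{-1,1\}^2$. Except in section \ref{degenerate}, $d=1$ and the $M_n$ are standard Gaussian.

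Let
\[
W(x):=c_0\sum_{j\ge0}2^{-j\gamma}\operatorname{dist}(2^jx,\mathbb Z)
\]
be the Takagi--Landsberg function, with $c_0>0$ chosen so that $0\le W\le1/2$. It is $\gamma$-H\"older, and $W(0)=0$. On a dyadic interval of length $2^{-j}$, its value at the midpoint exceeds the mean of its values at the endpoints by $c_02^{-j\gamma-1}$. So for $0<a\le1$, its oscillation on any interval $[x-a,x+a]$ is at least $ca^\gamma$. By H\"older continuity, this interval contains two subintervals of length $c'a$ whose images are at distance at least $ca^\gamma/2$. Hence, for some $c_1>0$,
\begin{equation}\label{var}
\operatorname{Var}W(x+aM_1)\ge2c_1a^{2\gamma}\qquad\text{for all }x\in\R,\ 0<a\le1.
\end{equation}

Given $\gamma$-H\"older functions $\varphi,\psi$ bounded by $1/2$, define a chain $S_n=(\sigma_n,\tau_n)$ and a drift as follows. Conditionally on $\F_n$, the signs $\sigma_{n+1}$ and $\tau_{n+1}$ are independent, and
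\begin{equation}\label{chain}
\E[\sigma_{n+1}\mid\F_n]=\varphi(X_n),\qquad
\E[\tau_{n+1}\mid\F_n]=(\sigma_n-\varphi(X_n))\,\psi(X_n),\qquad
h(x,(\sigma,\tau))=Ax+\tau.
\end{equation}
Each frozen chain is stationary after two steps, and $\tau$ then has mean zero. So $\bar h(x)=Ax$, and (A1)--(A5) hold for $A=\pm1$. We abbreviate $W(X_k)$ to $W_k$ and $\varphi(X_k)$ to $\varphi_k$.

\subsection{The central limit theorems}
\begin{theorem}\label{sharp1}
Let $\gamma\in(0,1)$ and $\theta=\min\{2\gamma,(1+\gamma)/2\}$. There is a scalar recursion with Gaussian additive noise, satisfying (A1)--(A5) with $\bar h(x)=-x$, such that $X_n\to0$ almost surely and $\E X_n\ge ca(n)^\theta$ for large $n$. For this recursion, the conclusion of Theorem \ref{clt}(ii) fails if $\gamma\le1/4$, and that of Theorem \ref{clt}(iii) fails if $\alpha<1$ and $\alpha\theta\le1/2$.
\end{theorem}
\begin{proof}
In both examples below, $h(x,s)=-x+f(x,s)$, with $f$ bounded and with globally H\"older data. Thus
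\[
X_n=\sum_{k<n}\pi_{n,k}\left(f(X_k,S_k)+M_{k+1}\right),\qquad\pi_{n,k}:=a(k)\prod_{i=k+1}^{n-1}(1-a(i)).
\]
The weights sum to one, are nondecreasing in $k$, and are at most $a(n-1)$. Since $\sum_ka(k)M_{k+1}$ converges almost surely, the iterates are almost surely bounded. They tend to zero by the limit set theorem of \cite{yb}, because the kernel and drift are continuous and $\{0\}$ is a global attractor of $\dot x=-x$. The recursion has the form \eqref{loc} with $e_n=0$, so \eqref{rate} and \eqref{avg} apply to it directly.

If $\gamma\le1/3$, take \eqref{chain} with $A=-1$, $\varphi=W$ and $\psi=-W$. Given $\F_k$, the variables $\sigma_{k+1}$ and $X_{k+1}$ are independent. Therefore
\[
\E\tau_{k+2}=\E\left[(W_{k+1}-W_k)W_{k+1}\right]=\tfrac12\E(W_{k+1}-W_k)^2+\tfrac12\left(\E W_{k+1}^2-\E W_k^2\right).
\]
By \eqref{var}, the first term is at least $c_1a(k)^{2\gamma}$. By summation by parts, the second contributes $O(a(n))$ to $\E X_n$. Hence $\E X_n\ge c_1a(n)^{2\gamma}-Ca(n)$.

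If $\gamma>1/3$, let the $\sigma_n$ be independent fair signs and $S_n=(\sigma_n,\sigma_{n-1})$. Take
\[
f(x,(\sigma,\sigma'))=\sigma+\sigma'\chi(x),\qquad\chi(x):=\operatorname{sign}(x)\min\{|x|,1\}^\gamma.
\]
For $k\ge1$ and $a=a(k-1)$, we have $X_k=Y+a\sigma_{k-1}$ with $Y$ independent of $\sigma_{k-1}$. So
\[
\E f(X_k,S_k)=\tfrac12\,\E\left[\chi(Y+a)-\chi(Y-a)\right].
\]
The integrand is nonnegative. By \eqref{rate}, $|Y|\le C\sqrt a$ with probability at least $1/2$. On that event the integrand is at least $ca^{1+(\gamma-1)/2}$ for large $k$. Hence $\E X_n\ge ca(n)^{(1+\gamma)/2}$ for large $n$.

Suppose $\gamma\le1/4$. By \eqref{rate}, $a(n)^{-\theta}X_n$ is bounded in $L^2$, and its mean is at least $c$. If $a(n)^{-1/2}X_n$ converged to a centered Gaussian law, then $a(n)^{-\theta}X_n$ would converge in law to a centered variable. This contradicts uniform integrability. If $\alpha<1$ and $\alpha\theta\le1/2$, the same argument applies to $a(n)^{-\theta}\bar X_n$, which is bounded in $L^2$ by \eqref{avg}.
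\end{proof}

\subsection{Convergence to an unstable equilibrium}
\begin{theorem}\label{sharp2}
Let $\gamma<1/4$. Take \eqref{chain} with $A=1$, $\varphi(x)=\operatorname{sign}(x)W(x)$ and $\psi=W$, so that (A1)--(A5) hold with $\bar h(x)=x$. Then $\Prob(X_n\to0)>0$.
\end{theorem}
\begin{proof}
Let $r_k:=c_1a(k)^{2\gamma}/3$. We show that, for large $N$, with positive probability $|X_k|\le r_k$ for all $k\ge N$.

There are bounded martingale differences $D',D''$ with
\[
\tau_{k+1}=(\sigma_k-\varphi_k)W_k+D'_{k+1},\qquad
(\sigma_{k+1}-\varphi_{k+1})W_{k+1}=(\varphi_k-\varphi_{k+1})W_{k+1}+D''_{k+1}.
\]
Let $D'''_{k+1}$ be $-\frac12(W_{k+1}-W_k)^2$ minus its conditional mean given $\F_k$. When $X_k,X_{k+1}>0$, \eqref{var} gives
\begin{align*}
(\varphi_k-\varphi_{k+1})W_{k+1}&=-\tfrac12(W_{k+1}-W_k)^2-\tfrac12(W_{k+1}^2-W_k^2)\\
&\le-3r_k+D'''_{k+1}-\tfrac12(W_{k+1}^2-W_k^2).
\end{align*}
Put $D:=M+D'+D''+D'''$. Then $\E[e^{tD_{k+1}}\mid\F_k]\le e^{Ct^2}$ for all real $t$.

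Shifting the index of a bounded sequence in a sum with weights $a(i),\dots,a(n-1)$ changes the sum by $O(a(i))$. Also $r_k-r_{k+1}\le a(k)r_k$. So if $0<X_k\le r_k$ for $i\le k<n$ and $X_n>0$, then
\begin{equation}\label{barrier}
(X_n-r_n)-(X_i-r_i)\le\sum_{k=i}^{n-1}a(k)\left(D_{k+1}-r_k\right)+Ca(i).
\end{equation}

Condition on $|X_N|\le r_N/4$, an event of positive probability. With probability tending to one as $N\to\infty$, we have $|M_k|\le k^{1/4}$ for all $k>N$. Since $\alpha(1-2\gamma)>1/4$, every step taken from a point with $|X_k|\le r_k$ then has length $o(r_k)$.

Suppose that the first exit after time $N$ occurs at time $n$, with $X_n>r_n$. Let $i-1\ge N$ be the last earlier time at which $X_{i-1}\le r_{i-1}/4$. Then $X_i\le r_i/2$, and \eqref{barrier} gives
\[
\sum_{k=i}^{n-1}a(k)\left(D_{k+1}-r_k\right)\ge r_i/4.
\]
The ratio $r_k/a(k)$ increases with $k$. So for $t=cr_i/a(i)$ with small $c$, the exponential of $t$ times this sum is a supermartingale in $n$. For fixed $i$, the probability that the inequality holds for some $n$ is therefore at most $\exp(-ca(i)^{4\gamma-1})$. This is summable in $i$, since $\gamma<1/4$. Exits below $-r_n$ are treated in the same way with the signs reversed. The conditional probability of an exit thus tends to zero as $N\to\infty$.
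\end{proof}

\subsection{Degenerate additive noise}\label{degenerate}
The density in (A4) cannot simply be dropped. Let $d=2$, $\alpha=1$ and $S_n=(\sigma_n,\sigma_{n-1})$ with independent fair signs. Let $M_n=(0,M_n^{(2)})$ with $M_n^{(2)}$ standard Gaussian. With $\chi$ as above, put
\[
h(x,(\sigma,\sigma'))=-x+\big(\sigma-\sigma',\ \sigma'\chi(x^{(1)})\big).
\]
All the other assumptions hold, including (V), and $\bar h(x)=-x$. The first coordinate telescopes: $X_n^{(1)}=(\sigma_{n-1}-\sigma_{-1})/n$. Hence $\sigma_{k-1}\chi(X_k^{(1)})=(2/k)^\gamma1_{\{\sigma_{k-1}\ne\sigma_{-1}\}}$ for $k\ge2$. By the strong law of large numbers,
\[
X_n^{(2)}=\frac1n\sum_{k=1}^nM_k^{(2)}+\Big(\frac{2^{\gamma-1}}{1-\gamma}+o(1)\Big)n^{-\gamma}\quad\text{almost surely}.
\]
So the conclusion of Theorem \ref{clt}(ii) fails for every $\gamma\le1/2$.

\section{Applications}\label{app}
\subsection{Continuous semialgebraic data}
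\begin{corollary}\label{semialg}
Let $\cS$ be finite, and consider recursion \eqref{std}. Suppose that the functions $h(\cdot,s)$ and $\Pi(\cdot,s)(\{s'\})$ are continuous and semialgebraic on $B$. Suppose also that $\Pi_0$ has a single recurrent class, which is aperiodic, and that (A3)--(A5) hold. If $A$ has an eigenvalue with positive real part, then $\Prob(\Omega_0)=0$. Otherwise, provided $\Prob(\Omega_0)>0$, we have $a(n)^{-1/2}X_n\Rightarrow\mathcal N(0,\Sigma)$ under $\Prob(\cdot\mid\Omega_0)$.
\end{corollary}
\begin{proof}
We use two facts about a continuous semialgebraic function $F:B\to\R$; see \cite{bcr}. By the {\L}ojasiewicz inequality, $F$ is H\"older with some exponent $\gamma\in(0,1)$. By semialgebraic triviality, the intersection of a level set of $F$ with a segment has a number of components bounded independently of the level and the segment.

The second fact and Banach's indicatrix formula bound the variation of $F$ along a segment by a constant times its oscillation there. There are finitely many coordinate functions, so (A1), (A2) and (V) hold with a common $\gamma$. Now apply Theorems \ref{clt} and \ref{trap}.
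\end{proof}

\subsection{Gradient descent with an adaptively tuned sampler}
Section 8.2 of \cite{yb} considers the minimization of $J_\mu(x)=\int J(x,s)\,\mu(ds)$ with samples from kernels $\Pi_x$ that all have stationary law $\mu$. For $h=-\nabla_xJ$, the mean field is $-\nabla J_\mu$ whatever the sampler. Suppose that $J_\mu$ has a nondegenerate critical point at the origin, and that (A1)--(A4) hold with $\alpha<1$ and $\gamma>1/4$. If the critical point is not a local minimum, it is almost surely not the limit. If it is a local minimum, the limiting Gaussian law is the one obtained with the fixed sampler $\Pi_0$.

For an example, let $\cS$ be finite, let $\mu$ have full support, and let each $J(\cdot,s)$ be $C^2$ and semialgebraic. Use an independence Metropolis sampler whose proposal gives $s$ a weight proportional to $1+|\nabla_xJ(x,s)|^q$. Where one of the gradients vanishes, the kernel may be no better than $q$-H\"older. Under (A3) with $\alpha<1$ and (A4), Corollary \ref{semialg} gives both conclusions for every rational $q>0$.

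\section{Conclusions and directions for future work}\label{concl}
Continuity of the kernel is enough for the limit set theorem, but not for the finer asymptotics. Under (A1)--(A5), the error caused by $\gamma$-H\"older dependence on the iterate has the optimal exponent $\min\{2\gamma,(1+\gamma)/2\}$. The threshold for Gaussian fluctuations and for avoidance of unstable equilibria is therefore $\gamma=1/4$. The following questions are not settled here.
\begin{itemize}
\item[(1)] At $\gamma=1/4$ the central limit theorem can fail. We do not know whether unstable equilibria are still avoided at this exponent. Non-hyperbolic equilibria are also not covered.
\item[(2)] The smoothing comes entirely from the additive noise. It may be possible to replace (A4) by a nonlattice condition on the Markov noise itself. Section \ref{degenerate} shows that some condition is needed.
\item[(3)] Chains that are only geometrically ergodic, and drifts unbounded in $s$, would require weighted versions of the estimates in section \ref{reg}.
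\item[(4)] If the drift or the kernel jumps at the equilibrium itself, the parameter $\epsilon$ in Proposition \ref{key} is no longer small. We expect non-Gaussian limits in that case.
\end{itemize}

\appendix
\section{Proof of Lemma \ref{gauss}}\label{appx}
We use the martingale central limit theorem in the following form (see chapter 3 of \cite{hh}). Suppose that the conditional covariances in the rows of a martingale difference array have sums converging in probability to a constant matrix $\Sigma$, and that the sums of the fourth moments tend to zero. Then the row sums converge in law to $\mathcal N(0,\Sigma)$.

By Cauchy--Schwarz,
\begin{equation}\label{bv}
\sum_k|C_{n,k+1}-C_{n,k}|\left(|C_{n,k+1}|+|C_{n,k}|\right)\to0.
\end{equation}
In particular $\max_k|C_{n,k}|\to0$. So $\sum_k|C_{n,k}|^4\to0$, which gives the fourth moment condition.

By Lemma \ref{frozen} and \eqref{Gamma}, there is a bounded matrix-valued function $Z$ on $\cS$ with $Z-\Pi_0Z=Q(0,\cdot)-\Gamma$. Since $Q$ and $\Pi$ are H\"older in $x$,
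\[
Q(X_k,S_k)-\Gamma=\left[Z(S_k)-Z(S_{k+1})\right]+\left[Z(S_{k+1})-\E[Z(S_{k+1})\mid\F_k]\right]+O(|X_k|^\gamma).
\]
Multiply on the left by $C_{n,k}$ and on the right by $C_{n,k}^T$, and sum over $k$. The first sum tends to zero by summation by parts and \eqref{bv}. The second is a martingale sum with second moment $O(\sum_k|C_{n,k}|^4)$. The third tends to zero in $L^1$ by hypothesis. Hence $\sum_kC_{n,k}Q(X_k,S_k)C_{n,k}^T\to\Sigma$ in probability.\qed

\end{document}
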